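# Robust Repurchasing Contract Design under Unknown Correlation between Valuations and Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider of computing resources can buy back idle resources from clients who privately know their unit valuations and idle capacities. Deng, Zheng, Sheng and Qin design such contracts from the joint distribution of the two parameters. We ask what the provider should offer if it knows only the two marginals and, possibly, lower bounds on the acceptance rates of some offers. We assume finitely many types and valuations below the rental price, and we charge the shortfall penalty on expected supply, as their objective does. Under these assumptions we solve the max-min problem exactly, in polynomial time, over all randomized contracts. An optimal contract prices each block of capacity separately and is implemented by simple lotteries. No regularity condition is needed.

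With marginals only and no penalty, this contract reverses their resource greedy condition: the valuation caps the amount a client *keeps*, rather than the amount she returns. In that setting the best resource greedy contract is a flat price. Both resource greedy and general deterministic contracts then lose a tight worst-case factor of $1+\ln\rho$, where $\rho$ is the ratio of the largest to the smallest capacity.

## 1 Introduction

Clients who lease computing resources often leave part of them idle while other clients wait. Deng et al. [6] proposed that the provider repurchase the idle part through a menu of contracts. Each client has a private valuation $v$ per unit and a private capacity $c$, and she cannot return more than $c$ units.

Their design takes the joint distribution of $(v,c)$ as input, on the ground that it can be inferred from past transactions. Past transactions usually reveal less. Offers that pay a unit price for any amount show how valuations are distributed, and a sufficiently generous one shows how capacities are distributed. An offer to buy exactly $s$ units at unit price $t$ reveals one more number, the fraction of clients with $v\le t$ and $c\ge s$. A few such numbers leave most of the correlation undetermined. This matters, because a contract tuned to a joint distribution uses capacity as a signal of valuation.

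We therefore ask which contract has the best worst-case utility when the provider knows the marginals and lower bounds on some acceptance rates. Throughout, the type space is finite and all valuations are below the rental price. Our contributions are as follows.

- **An exact solution (Theorems 1 and 2).** It is optimal, among all randomized contracts, to cut capacity into blocks and give each block its own monopsony price. The shortfall penalty, charged on expected supply, enters through a single multiplier. The main step is to construct one distribution, consistent with the data, on which no contract gains from linking blocks.
- **Auctions add little (Corollary 1).** For $n$ independent clients and a penalty on realized supply, this contract is within $Mc_{\max}\sqrt n/4$ of the best guarantee of any Bayesian auction. Here $M$ is the penalty coefficient.
- **Uncertain marginals (Theorem 3).** Without the penalty, block prices remain optimal for every compact convex set of distributions that is closed under raising acceptance rates at fixed marginals.
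- **The loss from resource greediness (Proposition 1 and Theorem 4).** The contracts of [6] have the form $x=\min\{c,z(v)\}$. With marginals only and no penalty, an optimal contract has the opposite form $x=c-\min\{c,\kappa(v)\}$. We determine the exact worst-case loss from insisting on resource greedy contracts, or on deterministic ones.

## 2 Related Works

*Contract Design with Private Capacities.* Deng et al. [6] optimize over resource greedy contracts for a known distribution, using a relaxed nonconvex program. Iyengar and Kumar [10] and Malakhov and Vohra [12] derive optimal auctions with private capacities under regularity conditions. Fiat et al. [8] solve the related FedEx problem for arbitrary known distributions. Their backward recursion on concave functions of the price suggested the functions $B_l$ used below. Devanur et al. [7] study a buyer with a private demand, and we use their device of replacing a partial allocation by an all-or-nothing lottery. All of these works assume a known joint distribution.

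*Pricing by Increments.* Pricing each successive unit separately is the demand profile method of Wilson [16]. For a known distribution it is valid only under additional conditions; see Rochet and Stole [14]. The pricing rule is thus classical. We show that, once implemented by lotteries, it is exactly max-min optimal in the present model without such conditions.

*Correlation-Robust Mechanism Design.* Carroll [4] proved that separate screening is max-min optimal when preferences are additive across components with known marginals. Gravin and Lu [9] extended this to a buyer with a budget, and Che and Zhong [5] treated moment conditions. Babaioff et al. [2] showed that correlation-robust pricing for a unit-demand buyer is NP-hard to approximate. Allouah et al. [1] price a single good from one observed acceptance rate.

Carroll's theorem is the closest result to ours, but it does not apply here. If blocks are viewed as goods, his adversary may correlate their values arbitrarily. Our adversary must give a client the same valuation on all her blocks, and those blocks must form an initial segment. Our construction uses equal-revenue bounds, in the spirit of the market segmentations of Bergemann et al. [3] and Ko and Munagala [11]. It also uses improved Fréchet bounds of the kind studied by Tankov [15].

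To our knowledge, max-min contract design under unknown correlation between valuation and capacity has not been studied before.

## 3 Preliminaries

This section recalls the model of [6], defines the classes of contracts, and states the robust problem.

### 3.1 The Repurchasing Problem

There are $n$ clients. Valuations lie in $V=\{v_1<\dots<v_K\}$ with $v_1\ge0$, and capacities lie in $C=\{c_1<\dots<c_L\}$ with $c_1>0$. Put $c_0=0$. *Block* $l$ is the interval $(c_{l-1},c_l]$, of length $\delta_l=c_l-c_{l-1}$. A client of type $(v_k,c_l)$ who returns $x\le c_l$ units for a payment $p$ has utility $p-v_kx$.

The provider rents out recovered resources at unit price $\alpha$. It pays a penalty $M\ge0$ for each unit of shortfall below a target $D$. **We assume throughout that $v_K<\alpha$**, that is, an idle unit is worth less to its holder than its rental price.

The clients' types are independent, and $\pi$ denotes the average of their distributions.

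### 3.2 Contract

A contract assigns to each type $(v_k,c_l)$ an expected amount $x_{kl}\in[0,c_l]$ and an expected payment $p_{kl}$. Write $u_{kl}=p_{kl}-v_kx_{kl}$.

**Definition 1 (Classes of Contracts).** A contract is *admissible* if all $u_{kl}\ge0$ and
$$u_{kl}\ \ge\ p_{k'l'}-v_kx_{k'l'}\tag{1}$$
for all $k,k'$ and all $l'\le l$. An admissible contract is *deterministic* if (1) holds whenever $x_{k'l'}\le c_l$. A deterministic contract is *resource greedy* if $x_{kl}=\min\{c_l,x_{kL}\}$ for all $k,l$.

A client can always understate her capacity. Hence every incentive compatible and individually rational randomized contract is admissible. The deterministic contracts are the incentive compatible and individually rational contracts of [6], and the last condition restates their resource greedy condition.

**Definition 2 (Block-Price Contract).** A *block-price contract* is given by numbers $y_{kl}\ge0$ with $\sum_k y_{kl}=\delta_l$. Here $y_{kl}$ is the length of the part of block $l$ that is priced at $v_k$. A client sells every part that she owns and whose price is at least her valuation:
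$$x_{kl}=\sum_{j\le l}\sum_{i\ge k}y_{ij},\qquad p_{kl}=\sum_{j\le l}\sum_{i\ge k}v_i\,y_{ij}.$$
A *flat price* is a block-price contract that uses only one price.

Such a contract is run as follows. If a client selects an item with $x_{kl}>0$, then with probability $x_{kl}/c_l$ the provider calls for $c_l$ units and pays $p_{kl}c_l/x_{kl}$ on full delivery. Otherwise there is no trade. A client who overstates her capacity cannot deliver and earns nothing. Admissibility therefore gives incentive compatibility against all misreports, without fines.

The *acceptance rates* of a distribution $\pi$ are
$$\Phi^\pi_{kl}=\pi(v\le v_k,\ c\ge c_l).$$

**Lemma 1.** Every block-price contract is admissible. For every $\pi$ and every real $a$, it satisfies
$$\mathbb E_\pi[x]=\sum_{k,l}y_{kl}\Phi^\pi_{kl},\qquad \mathbb E_\pi[ax-p]=\sum_{k,l}y_{kl}(a-v_k)\Phi^\pi_{kl}.$$

The proof is in Appendix A.

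### 3.3 Problem Formulation

We use the objective of [6], which charges the penalty on expected supply:
$$U(x,p;\pi)=n\,\mathbb E_\pi[\alpha x-p]+M\min\{0,\ n\,\mathbb E_\pi[x]-D\}.$$
Corollary 1 treats the penalty on realized supply.

The provider knows the marginals $f_k=\Pr[v=v_k]$ and $g_l=\Pr[c=c_l]$. Put $F_k=\sum_{i\le k}f_i$ and $T_l=\sum_{j\ge l}g_j$, with $F_0=T_{L+1}=0$. The provider also knows lower bounds $q_{kl}$ on the acceptance rates. We set $q_{K1}=1$, which always holds, and $q_{kl}=0$ where nothing is known.

**Definition 3 (Ambiguity Set).** Let $\mathcal A$ be the set of distributions $\pi$ with marginals $f,g$ and with $\Phi^\pi_{kl}\ge q_{kl}$ for all $k,l$. We assume $\mathcal A\neq\emptyset$. The *guarantee* of a contract is $\min_{\pi\in\mathcal A}U(x,p;\pi)$, and $\mathrm{OPT}$ is the largest guarantee of an admissible contract.

The data imply the following lower bound on each acceptance rate:
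$$\varphi_{kl}=\max\Big\{0,\ \max_{i,j}\big[q_{ij}-(F_i-F_k)^+-(T_j-T_l)^+\big]\Big\}.\tag{2}$$
We put $\varphi_{0l}=\varphi_{k,L+1}=0$.

**Lemma 2.** For every $\pi\in\mathcal A$ we have $q\le\varphi\le\Phi^\pi$. Moreover, $\varphi_{k1}=F_k$ and
$$0\le\varphi_{kl}-\varphi_{k,l+1}\le g_l,\qquad \varphi_{kl}-\varphi_{k-1,l}\le f_k.\tag{3}$$

The proof is in Appendix A. Finally, define
$$r_l(a)=\max_k\,(a-v_k)\varphi_{kl},\qquad W(a)=\sum_l\delta_l\,r_l(a).$$
For $a>v_K$, Lemmas 1 and 2 show that pricing each block separately secures $\mathbb E_\pi[ax-p]\ge W(a)$ on all of $\mathcal A$.

## 4 Optimal Robust Contract Design

### 4.1 Construction of the Worst-Case Distribution

We first show that no contract secures more than $W(a)$. It does not suffice to make the acceptance rates as low as possible. The array $\varphi$ need not come from a distribution, and when it does, that distribution may let the provider read valuations off capacities (see Example 1).

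**Theorem 1 (Worst-Case Distribution).** For every $a>v_K$ there is $\pi^a\in\mathcal A$ such that every admissible contract satisfies
$$\mathbb E_{\pi^a}[ax-p]\le W(a).$$
Given $\varphi$, this distribution can be computed with $O(KL)$ arithmetic operations.

Fix $a$, and write $w_k=a-v_k>0$ and $r_l=r_l(a)$. Define functions of $w\ge0$ backwards by
$$B_{L+1}(w)=0,\qquad B_l(w)=\min\{r_l,\ g_lw+B_{l+1}(w)\}.\tag{4}$$
By induction, $B_l$ is concave and nondecreasing, with slopes at most $T_l$. Also $B_l\le r_l$.

The proof needs two lemmas. The first constructs the distribution.

**Lemma 3.** There is $\pi^a\in\mathcal A$, computable from $\varphi$ with $O(KL)$ operations, such that for all $k,l$,
$$w_k\,\pi^a(v\le v_k,\ c=c_l)\ \le\ B_l(w_k)-B_{l+1}(w_k).$$

The second is a discrete form of Myerson's payment identity [13].

**Lemma 4.** Let $(x_k,p_k)_{k\le K}$ satisfy $0\le x_k\le c$. Suppose that $u_k:=p_k-v_kx_k\ge\max\{0,\,p_{k'}-v_kx_{k'}\}$ for all $k,k'$.

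(a) We have $x_1\ge\dots\ge x_K$ and $p_k\ge\sum_{i\ge k}v_i(x_i-x_{i+1})$, where $x_{K+1}=0$.

(b) There are $b_1,\dots,b_K\ge0$ with sum $c$ such that, for all $k$ and all $a>v_K$,
$$x_k\le\sum_{i\ge k}b_i,\qquad u_k=u_K+\sum_ib_i(v_i-v_k)^+,\qquad ax_k-p_k\le\sum_{i\ge k}b_i(a-v_i)-u_K.$$

The proofs are in Appendices B and C.

*Proof of Theorem 1.* Take $\pi^a$ from Lemma 3, and fix an admissible contract. For each $l$, apply Lemma 4(b) to the items of capacity $c_l$. This gives weights $b_{il}\ge0$ with $\sum_ib_{il}=c_l$. Put $b_{i0}=u_{k0}=0$. Then
$$
\begin{aligned}
\mathbb E_{\pi^a}[ax-p]
&\le\sum_l\Big[\sum_ib_{il}\,w_i\,\pi^a(v\le v_i,\,c=c_l)-g_lu_{Kl}\Big]\\
&\le\sum_l\Big[\sum_ib_{il}\big(B_l(w_i)-B_{l+1}(w_i)\big)-(T_l-T_{l+1})u_{Kl}\Big]\\
&=\sum_l\Big[\sum_i(b_{il}-b_{i,l-1})B_l(w_i)-T_l(u_{Kl}-u_{K,l-1})\Big].
\end{aligned}\tag{5}
$$
We show that the $l$-th bracket in the last line is at most $\delta_lr_l$.

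Fix $l$. Set $\sigma_0=0$, $\sigma_K=T_l$, and
$$\sigma_k=\frac{B_l(w_k)-B_l(w_{k+1})}{v_{k+1}-v_k}\qquad(1\le k<K).$$
The $w_k$ decrease, and $B_l$ is concave with slopes in $[0,T_l]$. Hence $\sigma_0\le\sigma_1\le\dots\le\sigma_K$. The numbers $\beta_k=\sigma_k-\sigma_{k-1}$ are therefore nonnegative, sum to $T_l$, and satisfy
$$B_l(w_i)=B_l(w_1)-\sum_k\beta_k(v_i-v_k)^+.$$

Substitute this into the bracket. Since $\sum_i(b_{il}-b_{i,l-1})=\delta_l$, the formula for $u_k$ in Lemma 4(b) shows that the bracket equals
$$\delta_lB_l(w_1)-\sum_k\beta_k\,(u_{kl}-u_{k,l-1}).$$
We have $u_{kl}\ge u_{k,l-1}$, by (1) when $l\ge2$ and by individual rationality when $l=1$. Since $B_l\le r_l$, the bracket is at most $\delta_lr_l$. Summing over $l$ in (5) completes the proof. ∎

### 4.2 Optimal Contract Design

#### Scenario: Known Marginals and Acceptance Bounds

**Theorem 2 (Optimal Contract).** For the ambiguity set of Definition 3 and any $M\ge0$,
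$$\mathrm{OPT}=\min_{0\le\mu\le M}\big\{nW(\alpha+\mu)-\mu D\big\}.\tag{6}$$
Let $\mu^*$ attain the minimum. Then $\mathrm{OPT}$ is guaranteed by a block-price contract $y^*$ with the following properties.

1. Every price $v_k$ used on block $l$ maximizes $(\alpha+\mu^*-v_k)\varphi_{kl}$.
2. Each block has one price, except that at most one block has two.

On $\pi^*=\pi^{\alpha+\mu^*}$, no admissible contract earns more than $\mathrm{OPT}$. Both $y^*$ and $\pi^*$ can be computed in polynomial time.

*Proof.* Let $J(\mu)=nW(\alpha+\mu)-\mu D$. For every real $z$ we have $M\min\{0,z\}\le\mu^*z$. By Theorem 1, every admissible contract therefore satisfies
$$U(x,p;\pi^*)\le n\,\mathbb E_{\pi^*}[(\alpha+\mu^*)x-p]-\mu^*D\le J(\mu^*).$$

For the converse, consider the block-price contracts with property 1. Their guaranteed supply $Q=n\sum_{k,l} y_{kl}\varphi_{kl}$ ranges over an interval $[Q^-,Q^+]$. Both endpoints are attained with one price per block. Moving from one endpoint to the other, one block at a time, attains every intermediate value with at most one split block.

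The function $J$ is convex and piecewise linear. Its left and right derivatives at $\mu^*$ are $Q^--D$ and $Q^+-D$. Choose $Q$ as follows.

- If $0<\mu^*<M$, then $Q^-\le D\le Q^+$, and we take $Q=D$.
- If $\mu^*=0<M$, we take $Q=Q^+\ge D$.
- If $\mu^*=M>0$, we take $Q=Q^-\le D$.
- If $M=0$, we take $Q=Q^+$.

In every case $M\min\{0,Q-D\}=\mu^*(Q-D)$. Let $y^*$ be the corresponding contract. Since $\alpha>v_K$, Lemmas 1 and 2 give, for every $\pi\in\mathcal A$,
$$U(y^*;\pi)\ \ge\ n\sum_{k,l}y^*_{kl}(\alpha-v_k)\varphi_{kl}+\mu^*(Q-D)=J(\mu^*).$$

Finally, each $r_l$ is a maximum of $K$ affine functions. So $\mu^*$ can be found by evaluating $J$ at $0$, at $M$, and at its at most $KL$ breakpoints. ∎

The provider could instead run an auction, in which a client's outcome depends on all reports. Let $X_i$ and $P_i$ be the realized amount and payment of client $i$. The realized utility is
$$U_P=\sum_i(\alpha X_i-P_i)+M\min\Big\{0,\ \sum_iX_i-D\Big\}.$$

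**Corollary 1 (Auctions).** If types are drawn independently from $\pi^*$, every Bayesian incentive compatible and interim individually rational auction has $\mathbb E[U_P]\le\mathrm{OPT}$. For any independent types whose average distribution lies in $\mathcal A$, the contract $y^*$, run with independent lotteries, has
$$\mathbb E[U_P]\ \ge\ \mathrm{OPT}-Mc_L\sqrt n/4.$$

The proof is in Appendix D.

#### Scenario: Uncertain Marginals

Call a set $\mathcal B$ of distributions on $V\times C$ *upward closed* if it has the following property: whenever $\pi\in\mathcal B$, every $\pi'$ with the same marginals and $\Phi^{\pi'}\ge\Phi^\pi$ also lies in $\mathcal B$.

Any combination of the following data defines a compact, convex, upward closed set:

- confidence intervals for the marginal probabilities;
- lower bounds on acceptance rates;
- lower bounds on the expected amounts bought by earlier block-price contracts;
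- an upper bound on $\mathbb E[vc]$.

**Theorem 3.** Let $M=0$, and let $\mathcal B$ be nonempty, compact, convex and upward closed. Then some block-price contract maximizes $\min_{\pi\in\mathcal B}U(x,p;\pi)$ over all admissible contracts. The optimal value is
$$n\min_{\pi\in\mathcal B}\ \sum_l\delta_l\max_k\,(\alpha-v_k)\Phi^\pi_{kl}.$$

*Proof.* By Lemma 1, the utility of a block-price contract is bilinear in $(y,\pi)$. Both variables range over compact convex sets. By von Neumann's minimax theorem, some $y$ guarantees the displayed value.

Let $\pi_0$ attain the displayed minimum. Form $\mathcal A$ from the marginals of $\pi_0$ and $q=\Phi^{\pi_0}$. Then $\mathcal A\subseteq\mathcal B$, and $\varphi=\Phi^{\pi_0}$ by Lemma 2. Theorem 1 with $a=\alpha$ gives a distribution in $\mathcal B$ on which no admissible contract exceeds the displayed value. ∎

#### Scenario: Marginals Only

Suppose now that $q_{K1}=1$ is the only nonzero bound. Then (2) is the Fréchet bound
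$$\varphi_{kl}=\big(F_k-\Pr[c<c_l]\big)^+.$$

**Proposition 1.** Suppose that only the marginals are known and $M=0$. Then
$$\mathrm{OPT}=n\sum_l\delta_l\max_k\,(\alpha-v_k)\big(F_k-\Pr[c<c_l]\big).$$

(a) Some optimal contract has block prices that are nondecreasing in $l$. Its allocation is $x_{kl}=c_l-\min\{c_l,\kappa_k\}$ for some $\kappa_1\le\dots\le\kappa_K$.

(b) Among resource greedy contracts, a flat price has the largest guarantee.

The proof is in Appendix E. The reason for the reversal in (a) is that the later blocks belong only to large clients, and in the worst case these clients have the highest valuations. The provider should therefore pay more for later blocks. A resource greedy contract can only lower its price as the amount grows.

**Example 1.** Let $n=1$, $M=0$, $\alpha=4$, $V=\{1,3\}$ and $C=\{1,2\}$, with uniform marginals. The optimal contract prices the first unit at $1$ and the second at $3$. It earns $2$ under every joint distribution, while each flat price guarantees $3/2$. The distribution $\pi^*$ puts mass $1/3$ on each of $(v,c)=(1,1),(3,2)$ and mass $1/6$ on each of the other two types.

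The distribution with the lowest acceptance rates puts mass $1/2$ on each of $(1,1)$ and $(3,2)$. On it, the deterministic menu "one unit for $1$, or two units for $6$" earns $5/2$, while block prices earn at most $2$. So upward closure cannot be dropped from Theorem 3.

This menu is incentive compatible but not resource greedy. Contrary to the "only if" part of Lemma 1 in [6], resource greediness is thus a real restriction, and we bound the two classes separately.

### 4.3 The Loss from Resource Greedy and Deterministic Contracts

Let $\rho=c_L/c_1$, and define
$$H(C)=\sum_{l=1}^L\frac{c_l-c_{l-1}}{c_l}\ \le\ 1+\ln\rho.$$

**Theorem 4 (Tight Loss).** Let $M=0$. For every ambiguity set as in Definition 3, some flat price guarantees $\mathrm{OPT}/H(C)$. This bound is tight in two senses, already when only the marginals are known. Let $\gamma>0$.

(a) For every $C$, there is an instance with capacity set $C$ in which every resource greedy contract guarantees at most $(1+\gamma)\,\mathrm{OPT}/H(C)$.

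(b) For every $\rho>1$, there is an instance with $c_L/c_1=\rho$ in which every deterministic contract guarantees at most $(1+\gamma)\,\mathrm{OPT}/(1+\ln\rho)$.

The proof is in Appendix F. A flat price is resource greedy, and hence deterministic. For a given $\rho$, the worst-case loss factor of each class is therefore exactly $1+\ln\rho$. In particular, the lotteries in Theorem 2 cannot be removed at the cost of a constant factor.

## 5 Conclusion

We studied repurchasing when the correlation between valuations and capacities is known only through the marginals and lower bounds on acceptance rates. For finitely many types with valuations below the rental price, the robust problem has an explicit saddle point, and the optimal contract prices blocks separately. With marginals only and no penalty, its prices rise from block to block, and resource greedy or deterministic contracts can lose a factor approaching $1+\ln\rho$.

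Two cases remain open. One is two-sided information on acceptance rates, where Example 1 shows that block prices can be suboptimal. The other is a penalty on realized supply when the types of different clients may also be correlated.

## A Omitted Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A client of type $(v_k,c_l)$ who selects item $(k',l')$ with $l'\le l$ obtains
$$\sum_{j\le l'}\sum_{i\ge k'}(v_i-v_k)y_{ij}\ \le\ \sum_{j\le l}\sum_i(v_i-v_k)^+y_{ij}=u_{kl}.$$
Also $u_{kl}\ge0$, so the contract is admissible. The part $y_{kl}$ is sold exactly when $v\le v_k$ and $c\ge c_l$, which gives both identities. ∎

*Proof of Lemma 2.* The event $\{v\le v_i,\,c\ge c_j\}$ is contained in the union of
$$\{v\le v_k,\,c\ge c_l\},\qquad\{v_k<v\le v_i\},\qquad\{c_j\le c<c_l\}.$$
Hence $\varphi\le\Phi^\pi$ for $\pi\in\mathcal A$. Since $\mathcal A\ne\emptyset$, it follows that $\varphi_{kl}\le\min\{F_k,T_l\}$.

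Taking $(i,j)=(k,l)$ in (2) gives $\varphi\ge q$. Taking $(i,j)=(K,1)$ gives $\varphi_{k1}\ge F_k$, so $\varphi_{k1}=F_k$.

The first part of (3) for $l=L$, and the second for $k=1$, follow from $0\le\varphi_{kl}\le\min\{F_k,T_l\}$. In all other cases, every term of the maximum in (2) satisfies the stated inequalities as a function of $(k,l)$. So the maximum does too. ∎

## B Omitted Proof of Lemma 3

Define quotas
$$h_{kl}=\frac{B_l(w_k)-B_{l+1}(w_k)}{w_k}=\min\Big\{g_l,\ \frac{r_l-B_{l+1}(w_k)}{w_k}\Big\}.$$
By (3), $r_1\ge\dots\ge r_L\ge0$, so $r_l-B_{l+1}\ge0$. As $k$ grows, $w_k$ decreases and $B_{l+1}(w_k)$ does not increase. Therefore
$$0\le h_{1l}\le\dots\le h_{Kl}\le g_l.\tag{7}$$

We also have
$$\sum_{j\ge l}h_{kj}=\frac{B_l(w_k)}{w_k}\ \ge\ \varphi_{kl}.\tag{8}$$
The equality is a telescoping sum. The inequality follows from (4) by downward induction on $l$, because $r_l/w_k\ge\varphi_{kl}$ and $g_l+\varphi_{k,l+1}\ge\varphi_{kl}$.

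We now build $\pi^a$ in rounds $k=1,\dots,K$, using one initially empty bin for each capacity. In round $k$, pour the mass $f_k$ into bins $L,L-1,\dots,1$ in this order. Fill bin $l$ until its total content reaches $h_{kl}$ or the mass runs out. By (7), no bin exceeds its quota at the start of a round. Let $\pi^a(v_k,c_l)$ be the mass poured into bin $l$ in round $k$.

Let $N_{kl}$ be the total content of bins $l,\dots,L$ after round $k$, with $N_{0l}=0$. These bins are served first, so
$$N_{kl}=\min\Big\{N_{k-1,l}+f_k,\ \sum_{j\ge l}h_{kj}\Big\}.$$
By (3), (8) and induction on $k$, we get $N_{kl}\ge\varphi_{kl}$.

In particular $N_{k1}\ge F_k$. Thus no mass is ever left over, and the valuation marginal is $f$. The total mass is $1$ and bin $l$ holds at most $g_l$, so the capacity marginal is $g$. Since $\Phi^{\pi^a}=N\ge\varphi\ge q$, we have $\pi^a\in\mathcal A$.

Finally, $\pi^a(v\le v_k,\,c=c_l)\le h_{kl}$ by construction, which is the required inequality. Computing the quotas and pouring take $O(KL)$ operations. ∎

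## C Omitted Proof of Lemma 4

For $2\le k\le K$, let $\xi_k=(u_{k-1}-u_k)/(v_k-v_{k-1})$. Put $\xi_1=c$ and $\xi_{K+1}=0$. The two incentive constraints between $v_{k-1}$ and $v_k$ give $x_k\le\xi_k\le x_{k-1}$. Hence
$$\xi_1\ge x_1\ge\xi_2\ge\dots\ge\xi_K\ge x_K\ge\xi_{K+1}.$$

Part (a) follows from this chain, from $p_K\ge v_Kx_K$, and from $p_k\ge p_{k+1}+v_k(x_k-x_{k+1})$.

For (b), let $b_i=\xi_i-\xi_{i+1}\ge0$. Then $\sum_ib_i=c$ and $\sum_{i\ge k}b_i=\xi_k\ge x_k$. Moreover,
$$u_k-u_K=\sum_{j>k}(v_j-v_{j-1})\xi_j=\sum_ib_i(v_i-v_k)^+.$$
Since $a>v_k$, it follows that
$$ax_k-p_k=(a-v_k)x_k-u_k\le(a-v_k)\xi_k-u_k=\sum_{i\ge k}b_i(a-v_i)-u_K.\qquad∎$$

## D Omitted Proof of Corollary 1

Types are independent, so the interim expected amounts and payments of each client form an admissible contract. For every realization,
$$U_P\le\sum_i\big((\alpha+\mu^*)X_i-P_i\big)-\mu^*D.$$
Take expectations and apply Theorem 1 to each client. By (6), this gives $\mathbb E[U_P]\le\mathrm{OPT}$.

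For $y^*$, let $Z=\sum_iX_i-D$. The $X_i$ are independent and lie in $[0,c_L]$, so $\operatorname{Var}Z\le nc_L^2/4$. Using $\min\{0,z\}=(z-|z|)/2$ and $\mathbb E|Z|\le|\mathbb EZ|+\sqrt{\operatorname{Var}Z}$, we obtain
$$\mathbb E\min\{0,Z\}\ \ge\ \min\{0,\mathbb EZ\}-c_L\sqrt n/4.$$
Thus $\mathbb E[U_P]\ge U(y^*;\pi)-Mc_L\sqrt n/4$, and Theorem 2 applies. ∎

## E Omitted Proof of Proposition 1

Write $F(t)=\Pr[v\le t]$ and $G(s)=\Pr[c<s]$. The formula for $\mathrm{OPT}$ is (6) with $M=0$. The positive part may be dropped because the term with $k=K$ is nonnegative.

**Part (a).** For $k'>k$, the difference
$$(\alpha-v_{k'})\big(F_{k'}-G(c_l)\big)-(\alpha-v_k)\big(F_k-G(c_l)\big)$$
is nondecreasing in $l$. Hence the largest maximizer $k(l)$ is nondecreasing in $l$. Pricing block $l$ at $v_{k(l)}$ guarantees $\mathrm{OPT}$.

The blocks priced below $v_k$ then form an initial segment $(0,\kappa_k]$, and $\kappa_k$ is nondecreasing in $k$. A client sells everything she owns outside this segment.

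**Part (b).** Fix a resource greedy contract. Let $z_k=x_{kL}$ and $z_{K+1}=0$. By Lemma 4(a), the $z_k$ are nonincreasing. Define a nonincreasing function $\tau:(0,c_L]\to V$ by $\tau(s)=v_i$ on $(z_{i+1},z_i]$ and $\tau(s)=v_1$ for $s>z_1$.

Since $x_{il}=\min\{c_l,z_i\}$, Lemma 4(a) gives
$$\alpha x_{kl}-p_{kl}\le\sum_{i\ge k}(\alpha-v_i)(x_{il}-x_{i+1,l})\le\int_0^{c_l}(\alpha-\tau(s))\,\mathbf 1[v_k\le\tau(s)]\,ds.$$

Take the comonotone joint distribution, for which $\Pr[v\le t,\,c\ge s]=(F(t)-G(s))^+$. The function $F(\tau(s))-G(s)$ is nonincreasing, so it is positive on an initial interval, of length $s_0$ say. The profit per client is at most
$$I=\int_0^{s_0}(\alpha-\tau(s))\big(F(\tau(s))-G(s)\big)\,ds.$$

If $s_0=0$, every flat price does at least as well. Otherwise, $\alpha-\tau$ and $G$ are both nondecreasing, so Chebyshev's integral inequality gives
$$\int_0^{s_0}(\alpha-\tau)\,G\ \ge\ \frac1{s_0}\int_0^{s_0}(\alpha-\tau)\int_0^{s_0}G.$$
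Therefore
$$I\le\frac1{s_0}\int_0^{s_0}\Big[(\alpha-\tau(s'))\int_0^{s_0}\big(F(\tau(s'))-G(s)\big)\,ds\Big]ds'.$$

A flat price $t$ guarantees $(\alpha-t)\int_0^{c_L}(F(t)-G(s))^+ds$ per client. So the expression in square brackets is at most the guarantee per client of the flat price $\tau(s')$. Hence some flat price guarantees at least $nI$. ∎

## F Omitted Proof of Theorem 4

Since $M=0$, all utilities scale with $n$, and we may take $n=1$.

**The guarantee of a flat price.** By Lemmas 1 and 2, for every $l$ the flat price $v_k$ guarantees at least
$$(\alpha-v_k)\sum_j\delta_j\varphi_{kj}\ \ge\ (\alpha-v_k)\,c_l\,\varphi_{kl}.$$
So the best flat guarantee $R$ satisfies $R\ge c_lr_l(\alpha)$ for every $l$. It follows that $\mathrm{OPT}=\sum_l\delta_lr_l(\alpha)\le H(C)\,R$.

**The instance.** Given $C$ and $\varepsilon\in(0,1/2]$, let $K=L$ and set
$$F_k=\Pr[c\le c_k]=\varepsilon^{L-k},\qquad \alpha=\frac1{c_1F_1},\qquad v_k=\alpha-\frac1{c_kF_k}.$$
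Then $0=v_1<\dots<v_K<\alpha$ and $f_k=g_k$. Only the marginals are known. Since $\varphi_{ll}=F_l-F_{l-1}\ge(1-\varepsilon)F_l$, we have $r_l(\alpha)\ge(1-\varepsilon)/c_l$. Thus
$$\mathrm{OPT}\ge(1-\varepsilon)H(C).\tag{9}$$

**Part (a).** Put mass $f_k$ on $(v_k,c_k)$ for each $k$. On this distribution the flat price $v_k$ earns at most $(\alpha-v_k)c_kF_k=1$. By Proposition 1(b), no resource greedy contract guarantees more than $1$. Together with (9), this proves (a) for small $\varepsilon$.

**Part (b).** Take $c_l=1+(l-1)\eta$ with $\eta=(\rho-1)/(L-1)$, and fix a deterministic contract. Let $k^*$ maximize $x_{kk}$, and write $x^*=x_{k^*k^*}$. Let $m$ be the least index in $\{1,\dots,L\}$ with $c_m\ge x^*$. Then $m\le k^*$.

Consider the types $t_k=(v_k,c_{\max\{k,m\}})$ for $k=1,\dots,K$. Each has capacity at least $c_m$ and is assigned an amount at most $c_m$. Because the contract is deterministic, each can select the item of any other. So Lemma 4(b) applies to these $K$ items with $c=c_m$. Let $b_1,\dots,b_K$ be the resulting weights.

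We claim that $\sum_{i<m}b_i\le\eta$. This is trivial for $m=1$. For $m\ge2$,
$$\sum_{i\ge m}b_i\ \ge\ \sum_{i\ge k^*}b_i\ \ge\ x^*\ >\ c_{m-1},$$
and the weights sum to $c_m=c_{m-1}+\eta$. The claim follows.

Define $\pi$ by placing

- mass $f_k$ on $t_k$ for each $k\ne m$;
- mass $f_m-F_{m-1}$ on $t_m$;
- mass $f_l$ on $(v_m,c_l)$ for each $l<m$.

The second mass is nonnegative because $\varepsilon\le1/2$. Both marginals are as required.

By individual rationality, the types in the third group contribute at most $F_{m-1}(\alpha-v_m)c_m\le\varepsilon$ to the profit. The types $t_1,\dots,t_i$ have total mass at most $F_i$. So by Lemma 4(b), the types $t_k$ contribute at most
$$\sum_ib_i(\alpha-v_i)F_i=\sum_i\frac{b_i}{c_i}\ \le\ \sum_{i<m}b_i+\frac1{c_m}\sum_{i\ge m}b_i\ \le\ \eta+1.$$

Every deterministic contract therefore guarantees at most $1+\eta+\varepsilon$. As $L\to\infty$, we have $\eta\to0$ and $H(C)\to1+\ln\rho$. Taking $L$ large and $\varepsilon$ small in (9) proves (b). ∎
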